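\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sat}{\mathtt{Sat}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Election Control by Selecting Rules Can Be Hard on Almost All Elections, Assuming LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Control by Selecting Rules on Random Elections}
\institute{}
\maketitle

\begin{abstract}
In the control problem of Wang, Zhou and Xu, each of $n$ voters casts one vote in each of $t$ layers. A chair selects a rule for every layer, and wants a special candidate to receive total satisfaction at least $d$ from at least $\alpha$ voters. The problem is NP-hard, but this says nothing about typical elections. We study uniformly random votes over a polynomially large number of candidates, with two rules: Borda and approval of the top half. Let $n$ be a sufficiently large polynomial in $\alpha$, and let $\alpha^2\ll t\ll\alpha^2\log\alpha$. We prove that 1) the largest attainable $d$ is concentrated within a vanishing fraction of the weight of one vote; 2) there is a threshold $d$, fixed before the votes are cast, at which control is possible with probability $1-o(1)$, while every efficient chair succeeds with probability $o(1)$. The second result assumes only the polynomial hardness of Learning With Errors (LWE) against circuits. For $\alpha=\Omega(n)$ and polynomially many layers $t\gg n^2$, the same assumption implies that 3) an efficient chair finds an optimal assignment with negligible probability. However, 4) if moreover $\alpha=n$, every threshold fixed in advance is easy on almost all elections.
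\end{abstract}

\section{Introduction}

Elections aggregate the preferences of many agents, and whoever organizes one may try to steer its outcome. Bartholdi et al.~\cite{BTT} proposed that computational hardness could protect against such control. Wang, Zhou and Xu~\cite{WZX} applied this idea to elections in which every voter ranks the candidates from several viewpoints, called layers, and the chair decides which rule evaluates each layer. They named the problem \emph{Multi-votes Election Control By Selecting Rules} ({\sc MECSR}). Among other results, they showed that it is NP-hard with two rules when the satisfaction of a voter is summed over the layers.

NP-hardness is weak protection, since the hard elections may be rare. For manipulation, there are many results showing that attacks are often easy~\cite{CS,PR,FKKN}; see the survey~\cite{RS}, which also discusses control. In the other direction, Hemaspaandra et al.~\cite{HHM} showed that finding an attack can be harder than deciding whether one exists, using election systems constructed for this purpose. Xia and Zheng~\cite{XZ} proved hardness of winner determination in a semi-random model, where an adversary chooses the preferences to which noise is added. We ask for the protection that the original proposal calls for. The rules should be familiar, the votes should be uniformly random, and the winning condition should be announced in advance. An attack should almost always exist, and an efficient chair should almost never find one.

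The closest earlier hardness result concerns random systems of inequalities. Vafa and Vaikuntanathan~\cite{VV} reduced worst-case lattice problems to the symmetric binary perceptron, in which many random sums must each fall into a short interval. They asked whether one-sided constraints can be treated as well. The constraints of {\sc MECSR} are one-sided, since a voter is never too satisfied, and the chair may also choose which of them to meet. We do not settle the perceptron question itself. We show that the freedom to choose the constraints makes such a reduction possible. Tiegel~\cite{Tie} obtained lattice-based hardness for a related task, agnostically learning halfspaces, but on specially constructed distributions.

Our main result gives the protection described above in an explicit range of parameters, assuming Learning With Errors (LWE). The proof has three parts.

First, we study the best level of satisfaction that can be guaranteed to a fixed set of $\alpha$ voters. Any assignment that comes close to this level must give nearly the same satisfaction to half of them. This needs a small integrality gap. Such bounds go back to Dyer and Frieze~\cite{DF}. Borst et al.~\cite{BDM} derived them from the Fourier method of~\cite{KLP,HR}, using polynomially many nearly indifferent variables for rounding. We can afford only slightly more than $\alpha$ such variables, so we combine the Fourier method with polynomial interpolation.

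Second, we show that the maximum over all sets of $\alpha$ voters is almost deterministic. The level of one set fluctuates by about $\sqrt\alpha$ votes, while the maximum fluctuates by $o(1)$ votes. The phenomenon, and the use of second moments to prove it, are familiar from the random energy model and from large submatrices of Gaussian matrices~\cite{Der,Cha,BDN}. Here the energy of a set is itself the value of an integer program. It follows that a threshold fixed in advance is close to optimal for almost all elections.

Third, we show that an efficient chair cannot give nearly the same satisfaction to many prescribed voters. We use the lossy form of LWE of Goldwasser et al.~\cite{GKPV}. To learn which voters the chair will choose, we run it twice, as in the forking arguments of~\cite{PS}.

Table~\ref{tab} summarizes the results. Our hardness results concern finding an assignment. They need polynomially many candidates, and the gap they establish is a constant fraction of the weight of one vote. Section~2 contains the preliminaries, Section~3 the theorems and their proofs, and Section~4 some open questions.

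\begin{table}
\centering
\caption{Results for the sum-model with Borda and half-approval under uniformly random votes. There are $n$ voters, $t$ layers and an even number $m\ge t\alpha^2$ of candidates, all polynomially bounded in the quota $\alpha$. The constant $C_0$ is absolute, and $\beta>0$ is any constant. The hardness results assume LWE.}
\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Quota & Layers & Optimal assignment & Threshold fixed in advance\\
\hline
$n\ge\alpha^{C_0}$ & $\alpha^2\ll t\ll\alpha^2\log\alpha$ & hard [Theorems~\ref{thm:sharp}, \ref{thm:main}] & some $d$ is feasible but hard [Theorem~\ref{thm:main}]\\
\hline
$\beta n\le\alpha<n$ & $t\gg n^2$ & hard [Theorem~\ref{thm:large}] & not treated\\
\hline
$\alpha=n$ & $t\gg n^2$ & hard [Theorem~\ref{thm:large}] & every $d$ is easy [Theorem~\ref{thm:easy}]\\
\hline
\end{tabular}}
\end{table}

\section{Preliminaries}

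An election has $m$ candidates, among them a special candidate $p$, and voters $V_1,\dots,V_n$. Voter $V_i$ submits a ranking $v_i^j$ for each layer $j\in[t]=\{1,\dots,t\}$. Let $b_{ij}\in\{0,\dots,m-1\}$ be the number of candidates ranked below $p$ in $v_i^j$. We use the \emph{Borda} rule $r_0$ and the \emph{half-approval} rule $r_1$, scaled to have the same range:
\[
\Sat(v_i^j,r_0)=b_{ij},\qquad
\Sat(v_i^j,r_1)=(m-1)\cdot\mathbf 1[b_{ij}\ge m/2].
\]
An \emph{assignment} is a vector $x\in\{0,1\}^t$. In the sum-model, the satisfaction of a voter is $\Sat(V_i,x)=\sum_j\Sat(v_i^j,r_{x_j})$.

\subsection{Problem Definition}

We consider the search version of the problem in~\cite{WZX}.
\begin{quote}
{\bf MECSR (sum-model)}\\
{\bf Input}: An election, a quota $\alpha\le n$ and a threshold $d$.\\
{\bf Task}: Find an assignment $x$ such that $\Sat(V_i,x)\ge d$ for at least $\alpha$ voters.
\end{quote}
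Let $\val(x)$ be the $\alpha$-th largest of the numbers $\Sat(V_i,x)$, and let $\opt=\max_x\val(x)$. Thus $x$ is a solution if and only if $\val(x)\ge d$. The \emph{top set} of $x$ consists of the $\alpha$ most satisfied voters, with ties broken by index.

Our results are unchanged if the chair may also use Plurality, or $k$-approval with $k\le m/2$, on the same scale. Replacing such a rule by $r_1$ never lowers a satisfaction.

\subsection{Average-Case Complexity}

Elections follow the \emph{impartial culture}: the $nt$ rankings are independent and uniform. All limits are taken as $\alpha\to\infty$, and $\alpha$ is assumed to be sufficiently large. We write $f\ll g$ for $f=o(g)$. Throughout the paper, $n,t,m$ are functions of $\alpha$ such that
\begin{equation}\label{eq:standing}
n,t,m\le\alpha^{O(1)},\qquad n\ge\alpha,\qquad t\gg\alpha^2,\qquad m\ge t\alpha^2,\qquad m\text{ is even}.
\end{equation}
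A quantity is \emph{negligible} if it is $\alpha^{-\omega(1)}$. An \emph{efficient chair} is a family of randomized polynomial-size circuits that map elections to assignments. This includes polynomial-time algorithms that are given any threshold $d=d(\alpha)$.

\begin{quote}
{\bf LWE assumption}~\cite{Reg}. Let $q\ge k^2$ and $N$ be polynomially bounded in $k$. Let $B\in\Z_q^{N\times k}$, $\zeta\in\Z_q^k$ and $b\in\Z_q^N$ be uniform. Let the entries of $e\in\Z^N$ be independent centered Gaussians of standard deviation $k$, rounded to integers. Then polynomial-size circuits distinguish $(B,B\zeta+e\bmod q)$ from $(B,b)$ only with advantage $k^{-\omega(1)}$.
\end{quote}
The assumption follows from the worst-case hardness, against quantum circuits, of approximating the length of a shortest lattice vector within polynomial factors~\cite{Reg,PRS}.

\subsection{Probabilistic Tools}

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. The \emph{subgaussian norm} of a random variable $Z$ is the infimum of all $b>0$ with $\E e^{Z^2/b^2}\le2$. We use the Berry--Esseen theorem and the standard inequalities in~\cite{BLM} (Chernoff, Hoeffding, bounded differences, symmetrization and contraction). We also use the following three results.

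\begin{itemize}
\item[(P1)] \cite[Theorem 1.4]{Tal}. Let $X_1,\dots,X_t$ be independent, and let $\mathcal F$ be a countable class of functions, not necessarily centered. Suppose that $|f|\le b$ for all $f\in\mathcal F$ and $\E\sup_f\sum_jf(X_j)^2\le v$. Then $Z=\sup_f\sum_jf(X_j)$ satisfies
$\PP(|Z-\E Z|\ge s)\le C\exp(-c\min\{s^2/v,\,s/b\})$.
\item[(P2)] Let $g$ be uniform on $[-\frac12,\frac12]^\alpha$, and let $e,e'$ be orthonormal. Then $\ip eg$ has density at most $C$, and $(\ip eg,\ip{e'}g)$ has density at least $c_0$ on $[-c_0,c_0]^2$, for an absolute $c_0>0$. These are the bounds for isotropic logconcave densities in~\cite[Theorem 5.14]{LV}, after scaling.
\item[(P3)] Let $A$ have at most $n$ rows and $n$ columns, with entries in $[-1,1]$. Given $x$ with entries in $[0,1]$, one can find a $0/1$ vector $X$ with $\|A(X-x)\|_\infty\le C\sqrt n$, in polynomial time and with probability $1-o(1)$. This is the iterated partial coloring algorithm of~\cite{LM}.
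\end{itemize}

\section{Thresholds and Average-Case Complexity}

In this section we first analyze a fixed set of voters, and then treat small and large quotas in turn.

It is convenient to generate $b_{ij}=\lfloor m\xi_{ij}\rfloor$ from independent uniform variables $\xi_{ij}\in[0,1)$. Put
\[
a^0_{ij}=\xi_{ij}-\tfrac12,\qquad a^1_{ij}=\mathbf 1[\xi_{ij}\ge\tfrac12]-\tfrac12,\qquad g_{ij}=a^1_{ij}-a^0_{ij}.
\]
Each $g_{ij}$ is uniform on $[-\frac12,\frac12]$. For $x\in[0,1]^t$ let $s_i(x)=\sum_j(a^0_{ij}+x_jg_{ij})$. Every assignment $x$ satisfies
\begin{equation}\label{eq:scale}
\left|\frac{\Sat(V_i,x)}m-\frac t2-s_i(x)\right|\le\frac tm=o(1).
\end{equation}

\subsection{The Value of a Coalition}

A \emph{coalition} is a set $S$ of $\alpha$ voters. Its \emph{value} is
\[
M(S)=\max_{x\in\{0,1\}^t}\ \min_{i\in S}s_i(x).
\]
By~\eqref{eq:scale}, $\opt/m=t/2+\max_SM(S)+o(1)$. We fix $S$, regard $a_j^0,a_j^1,g_j,s(x)$ as vectors indexed by $S$, and omit $S$ from the notation when possible.

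Let $u=(1/\alpha,\dots,1/\alpha)$. Let $K$ be a large constant, let $\rho=K/\sqrt t$, and set
\[
\Y=\Big\{y:\ \sum_iy_i=1,\ \|y-u\|\le\rho\Big\},\qquad
\varphi_j(y)=\max\{\ip y{a^0_j},\ip y{a^1_j}\}.
\]
With $\Phi=\sum_j\varphi_j$, we define
\[
W_j=\varphi_j(u),\qquad U=\sum_jW_j,\qquad L=\min_{y\in\Y}\Phi(y),\qquad D=U-L.
\]
Here $U$ is the largest attainable average of the $s_i(x)$ over $S$, and $L$ is a dual bound for $M$. Since $\rho=o(1/\alpha)$, every $y\in\Y$ satisfies
\begin{equation}\label{eq:ball}
y_i=\frac{1+o(1)}\alpha,\qquad |\varphi_j(y)-W_j|\le\frac{\rho\sqrt\alpha}2=o(\alpha^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:pin}
Let $x$ be an assignment and $z=\min_{i\in S}s_i(x)$. Then $z\le L$, and at least $\alpha/2$ voters of $S$ have $s_i(x)\in[z,\,z+4(L-z)]$.
\end{lemma}
\begin{proof}
Let $y$ attain $L$. Then $\sum_iy_i(s_i(x)-z)\le\Phi(y)-z=L-z$. All terms are nonnegative and $y_i\ge1/(2\alpha)$, so $\sum_i(s_i(x)-z)\le2\alpha(L-z)$. Markov's inequality gives the claim.\qed
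\end{proof}

The best coalition is far from typical. We therefore work under a family of tilted distributions. Let $\mu$ be the law of one layer $(\xi_{ij})_{i\in S}$; we drop the index $j$ when discussing one layer. For $0\le\theta\le\log\alpha$, define
\[
\Lambda(\theta)=\log\E_\mu e^{\theta W},\qquad \frac{d\nu}{d\mu}=e^{\theta W-\Lambda(\theta)}.
\]
Under $\PP_\theta$ the $t$ layers are independent with law $\nu$. Thus $\PP_0$ is the impartial culture. The law $\nu$ is invariant under permutations of the voters.

Under $\mu$, the variable $\widehat W=\sqrt\alpha\,W$ has subgaussian norm at most $C$. By the central limit theorem it converges, with all moments, to $\max\{G_0,G_1\}$. Here $(G_0,G_1)$ is a nondegenerate centered Gaussian vector with variances $1/12,1/4$ and covariance $1/8$. The limit has mean $1/\sqrt{24\pi}$ and some variance $\sigma^2>0$. With $\varepsilon=\theta/\sqrt\alpha=o(1)$, Taylor's formula gives
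\begin{equation}\label{eq:taylor}
\frac{d\nu}{d\mu}=1+\varepsilon(\widehat W-\E_\mu\widehat W)+O(\varepsilon^2)\quad\text{in }L^3(\mu).
\end{equation}
We record two facts, both uniform in $\theta$.
\begin{itemize}
\item[(T1)] Passing from $\mu$ to $\nu$ increases subgaussian norms by at most a constant factor, and does not change the limits of the moments of $\widehat W$. This follows from~\eqref{eq:taylor} and Cauchy--Schwarz.
\item[(T2)] Every event $A$ satisfies $\mu(A)/2-e^{-\sqrt\alpha}\le\nu(A)\le2\mu(A)+e^{-\sqrt\alpha}$. Indeed, the density is always at most $\alpha$. It lies in $[1/2,2]$ unless $|W|>\alpha^{-1/4}$, which has $\mu$-probability at most $4e^{-2\sqrt\alpha}$.
\end{itemize}

The next lemma shows that $D$ has fluctuations of constant order, although $U$ has standard deviation of order $\sqrt{t/\alpha}$. The constants $c,C$ do not depend on $K$.

\begin{lemma}\label{lem:dual}
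There is an absolute constant $K_0$ such that the following hold for every constant $K\ge K_0$ and all $0\le\theta\le\log\alpha$.
\begin{itemize}
\item[(a)] $\PP_\theta(|D-\E_\theta D|\ge s)\le C\exp(-c\min\{s^2/K^2,\,s\sqrt\alpha\})$ for all $s>0$.
\item[(b)] With $\PP_\theta$-probability at least $1-Ce^{-cK^2\alpha}$, every $y\in\Y$ with $\|y-u\|=\rho$ satisfies $\Phi(y)\ge U+1$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $h=y-u$ and $\psi_j(y)=W_j-\varphi_j(y)$. Then $D=\sup_{y\in\Y}\sum_j\psi_j(y)$. Let $D'$ be the same supremum restricted to $\|h\|=\rho$. By continuity, both suprema can be taken over countable sets.

We have $|\psi_j(y)|\le\max_{r\in\{0,1\}}|\ip h{a_j^r}|\le\alpha^{-1/2}$. Consider the matrix $\sum_ja_j^r(a_j^r)^{\mathsf T}$. By (T1), its mean has operator norm at most $Ct$. Its expected Frobenius distance from the mean is at most $(t\,\E_\nu\|a^r\|^4)^{1/2}\le\alpha\sqrt t\le t$. Hence
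\[
\E_\theta\sup_{y\in\Y}\sum_j\psi_j(y)^2\le C\rho^2t=CK^2 .
\]
Now (P1) gives (a), and the same inequality for $D'$.

For (b) we bound $\E_\theta D'$. In one layer,
\[
-\psi(y)=\ip h{a^0}+(\ip ug+\ip hg)_+-(\ip ug)_+ .
\]
The last two terms form a $1$-Lipschitz function of $\ip hg$ that vanishes at zero. Since $\|a^0\|,\|g\|\le\sqrt\alpha$, symmetrization and contraction give
\[
\E_\theta\sup_{y\in\Y}\Big|\sum_j\big(\psi_j(y)-\E_\theta\psi_j(y)\big)\Big|\le C\rho\sqrt{t\alpha}=CK\sqrt\alpha .
\]
By convexity, $-\psi(y)=\ip h{a^0+\mathbf 1[\ip ug>0]\,g}+Q$ with $Q\ge0$. The first term has mean zero, because $\nu$ is permutation invariant and $\sum_ih_i=0$. If $\ip ug\le0$, then $Q=(\ip ug+\ip hg)_+$.

Suppose $\|h\|=\rho$. The vectors $\sqrt\alpha\,u$ and $h/\rho$ are orthonormal. By (P2) and (T2), the event
\[
-c_0\rho/4\le\ip ug\le0,\qquad c_0\rho/2\le\ip hg\le c_0\rho
\]
has $\nu$-probability at least $c\rho\sqrt\alpha$. On this event $Q\ge c_0\rho/4$. Thus $\sum_j\E_\theta\psi_j(y)\le-cK^2\sqrt\alpha$, and $\E_\theta D'\le(CK-cK^2)\sqrt\alpha$. For large $K_0$, the event $D'>-1$ therefore requires a deviation of at least $cK^2\sqrt\alpha$ from the mean. The concentration inequality for $D'$ gives (b).\qed
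\end{proof}

We next show that $L$ is nearly attained. The rounding step is the following deterministic statement.

\begin{lemma}\label{lem:round}
Let $w_1,\dots,w_k$ be vectors of norm at most $\sqrt\alpha$ in a Euclidean space of dimension $\alpha-1$, where $k\le\alpha^{1.11}$. Let $x\in[0,1]^k$, and suppose that
\[
\sum_jx_j(1-x_j)\big(1-\cos\ip\omega{w_j}\big)\ge\alpha^{1.09}\qquad\text{whenever }1\le\|\omega\|\le\alpha^3 .
\]
Then some $X\in\{0,1\}^k$ satisfies $\|\sum_j(X_j-x_j)w_j\|\le2/\alpha$.
\end{lemma}
\begin{proof}
Let the $X_j$ be independent Bernoulli variables with means $x_j$, and put
\[
Z=\sum_j(X_j-x_j)w_j,\qquad F(z)=\E\exp(-\alpha^4\|Z-z\|^2/2).
\]
Let $R=\alpha^{1.06}$ and $N=\lceil\alpha^{1.08}\rceil$. As $\E\|Z\|^2\le k\alpha/4$, we have $\|Z\|\le R$ with probability at least $3/4$. The ball of radius $R$ contains an $\alpha^{-2}$-net with at most $(3R\alpha^2)^\alpha$ points. Hence there is a point $z_1$ with
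\[
\|z_1\|\le R,\qquad F(z_1)\ge\alpha^{-4\alpha}.
\]

Next we bound the derivatives of $F$. The function $\chi(\omega)=\E e^{\mathrm i\ip\omega Z}$ satisfies
\[
|\chi(\omega)|^2=\prod_j\Big(1-2x_j(1-x_j)\big(1-\cos\ip\omega{w_j}\big)\Big).
\]
So $|\chi(\omega)|\le\exp(-\alpha^{1.09})$ for $1\le\|\omega\|\le\alpha^3$. Let $\omega=\alpha^2G$ with $G$ a standard Gaussian vector. Then $F(z)=\E[\chi(\omega)e^{-\mathrm i\ip\omega z}]$. Every $N$-th derivative of $F$ in a unit direction is therefore bounded in absolute value by
\[
\E\big[\|\omega\|^N|\chi(\omega)|\big]\le1+\alpha^{3N}e^{-\alpha^{1.09}}+\E\big[\|G\|^{3N};\,\|G\|>\alpha\big]\le3 .
\]
For the last term we used $\|G\|^{3N}\le e^{\|G\|^2/4-\alpha^2/8}$ when $\|G\|>\alpha$, and $\E e^{\|G\|^2/4}\le2^{\alpha/2}$.

Suppose that $\|Z\|>2/\alpha$ always. Then $F\le e^{-\alpha^2/2}$ on the ball of radius $1/\alpha$, so $z_1$ lies outside this ball. Interpolate $s\mapsto F(sz_1/\|z_1\|)$ at the $N$ nodes $l/(\alpha N)$, $0\le l<N$. Lagrange's formula with remainder gives
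\[
F(z_1)\le N(R\alpha N)^Ne^{-\alpha^2/2}+\frac{3R^N}{N!}\le2e^{-N}<\alpha^{-4\alpha},
\]
which is a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:gap}
For every constant $K\ge K_0$ and all $0\le\theta\le\log\alpha$,
\[
\PP_\theta\big(M<L-\alpha^{-1/4}\big)\le Ce^{-cK^2\alpha}.
\]
\end{lemma}
\begin{proof}
Let $\tau=\alpha^{0.6}/t$, so that $t\tau\sqrt\alpha=\alpha^{1.1}$ and $\tau\alpha^{1.11}\le\alpha^{-0.29}$. Choose an absolute $c_1>0$ such that, for every $\lambda\ge1$, the inequality $1-\cos(\lambda s)\ge2c_1$ holds on at least half of $[-c_0,c_0]$. We claim that, with probability at least $1-\exp(-\alpha^{1.05})$, the following hold for all $y\in\Y$ and all $\omega\perp y$ with $1\le\|\omega\|\le\alpha^3$:
\begin{itemize}
\item[(i)] at most $\alpha^{1.11}$ layers have $|\ip y{g_j}|\le\tau$;
\item[(ii)] at least $c\alpha^{1.1}$ layers have $|\ip y{g_j}|\le\tau/2$ and $1-\cos\ip\omega{g_j}\ge c_1$.
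\end{itemize}
Fix such a pair $(y,\omega)$. Since $\|y\|=(1+o(1))/\sqrt\alpha$, (P2) and (T2) give
\begin{gather*}
\nu\big(|\ip yg|\le2\tau\big)\le C\tau\sqrt\alpha,\\
\nu\big(|\ip yg|\le\tau/4,\ 1-\cos\ip\omega g\ge2c_1\big)\ge c\tau\sqrt\alpha .
\end{gather*}
By Chernoff's bound, the numbers of layers in these two events obey the bounds in (i) and (ii), except with probability $2\exp(-c\alpha^{1.1})$. The set of pairs contains a $(\tau/\alpha)$-net of size $\exp(O(\alpha\log\alpha))$. Moving to the nearest net point changes each inner product by at most $\tau/\sqrt\alpha$. A union bound proves the claim.

Assume the claim and the event of Lemma~\ref{lem:dual}(b). Define
\[
\Phi_\tau(y)=\max_{x\in[0,1]^t}\Big(\ip y{s(x)}+\tau\sum_jx_j(1-x_j)\Big).
\]
The maximizer is unique: $x_j$ is the point of $[0,1]$ nearest to $\frac12+\ip y{g_j}/(2\tau)$. Consequently $\Phi_\tau$ is differentiable, with gradient $s(x)$. A coordinate $x_j$ is fractional only if $|\ip y{g_j}|<\tau$. By (i), the term $\tau\sum_jx_j(1-x_j)$ is at most $\alpha^{-0.29}$ at the maximizer. Hence $\Phi\le\Phi_\tau\le\Phi+\alpha^{-0.29}$ on $\Y$.

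It follows that $\Phi_\tau(u)<U+1$, so $\Phi_\tau$ attains its minimum over $\Y$ at a relative interior point $y$. Let $x$ be the corresponding maximizer. All coordinates of the gradient $s(x)$ are equal, and their common value is
\[
\ip y{s(x)}\ge\Phi_\tau(y)-\alpha^{-0.29}\ge L-\alpha^{-0.29}.
\]
Apply Lemma~\ref{lem:round} to the fractional coordinates of $x$, with $w_j$ the projection of $g_j$ onto $y^\perp$. Its hypothesis holds because the layers in (ii) have $x_j\in[\frac14,\frac34]$. We obtain an assignment $X$ that agrees with $x$ on the integral coordinates. The error $e=s(X)-s(x)$ has a projection onto $y^\perp$ of norm at most $2/\alpha$, and $|\ip ye|\le\tau\alpha^{1.11}\le\alpha^{-0.29}$. Therefore
\[
\|e\|_\infty\le\frac2\alpha+|\ip ye|\,\frac{\|y\|_\infty}{\|y\|^2}\le\frac2\alpha+2\alpha^{-0.29},
\]
and $M\ge L-2/\alpha-3\alpha^{-0.29}\ge L-\alpha^{-1/4}$.\qed
\end{proof}

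\subsection{Threshold with Small Quota}

We now maximize over all coalitions. The following theorem needs no complexity assumption.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C_0$ with the following property. Assume~\eqref{eq:standing}, $n\ge\alpha^{C_0}$ and $t\ll\alpha^2\log\alpha$. Then there is a number
\[
d_0=d_0(n,t,m,\alpha)=m\Big(\frac t2+(1+o(1))\frac t{\sqrt{24\pi\alpha}}\Big)
\]
such that $(\opt-d_0)/m\to0$ in probability.
\end{theorem}
\begin{proof}
Take $K=K_0$. Put $\kappa=\log(n/\alpha)$ and $I=\log\binom n\alpha$, so that $\alpha\kappa\le I\le\alpha(\kappa+1)$. By (T1), $\Lambda''=(\sigma^2+o(1))/\alpha$ on $[0,\log\alpha]$. Hence there is a $\theta$ in this interval with $t(\theta\Lambda'(\theta)-\Lambda(\theta))=I$. It satisfies
\begin{equation}\label{eq:theta}
\theta^2=(2+o(1))\frac{\alpha^2\kappa}{\sigma^2t},\qquad\text{and so}\qquad 1\ll\theta^2\ll\log\alpha .
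\end{equation}
Write $U^*=\E_\theta U$, $D^*=\E_\theta D$, $z^*=U^*-D^*$ and $\Delta=(\log\alpha)/\theta$. Then $e^{\theta\Delta}=\alpha$ and $\Delta^2\gg\log\alpha$. By Lemma~\ref{lem:dual}(a), $\PP_\theta(|D-D^*|>\Delta)$ is negligible and $\E_\theta e^{2\theta|D-D^*|}\le e^{O(\theta^2)}=\alpha^{o(1)}$.

\medskip\noindent\emph{Step 1: locating the threshold.}
For a property $\mathcal E$ of the votes of a coalition, let $\NN(\mathcal E)$ be the expected number of coalitions with this property under the impartial culture. By the choice of $\theta$,
\begin{equation}\label{eq:count}
\NN(\mathcal E)=\E_\theta\big[e^{-\theta(U-U^*)};\,\mathcal E\big].
\end{equation}
If $L\ge z$, then $U-U^*\ge z-z^*+D-D^*$. So Cauchy--Schwarz gives
\[
\NN(L\ge z,\ \mathcal E)\le e^{\theta(z^*-z)}\alpha^{o(1)}\,\PP_\theta(\mathcal E)^{1/2}.
\]
Let $\lambda(z)=\NN(L\ge z)$. In particular, $\lambda(z^*+\Delta)<1$.

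Under $\PP_\theta$, the sum $U$ has standard deviation $\alpha^{1/2+o(1)}$. By (T1), its Berry--Esseen error is $O(t^{-1/2})=O(1/\alpha)$. Thus the event $\{-2\Delta\le U-U^*\le-\Delta,\ D\le D^*+\Delta\}$ has $\PP_\theta$-probability at least $\alpha^{-0.6}$. By~\eqref{eq:count}, $\lambda(z^*-3\Delta)\ge\alpha^{0.4}$. Therefore
\[
z_0=\sup\{z:\lambda(z)\ge1\}\in[z^*-3\Delta,\ z^*+\Delta],
\]
and we obtain
\begin{equation}\label{eq:transfer}
\NN(L\ge z_0-2,\ \mathcal E)\le\alpha^5\,\PP_\theta(\mathcal E)^{1/2}\qquad\text{for every property }\mathcal E.
\end{equation}
Set $d_0=m(t/2+z_0)$. Its asymptotic form follows from (T1) and from the bound $D=o(t/\sqrt\alpha)$ given by~\eqref{eq:ball}.

\medskip\noindent\emph{Step 2: the expected count is steep.}
We show that, for every fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:steep}
\lambda(z_0-\delta)\to\infty,\qquad\lambda(z_0+\delta)\to0 .
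\end{equation}
Call a layer \emph{high} if $\widehat W\in[1,2]$, and \emph{low} if $\widehat W\in[-1,0]$. The $\mu$-probabilities $p_+,p_-$ of these events are bounded away from zero. Let $N_+,N_-$ count the high and the low layers. By~\eqref{eq:ball}, replacing a high layer by a low one decreases $L$ by at most $\eta=4/\sqrt\alpha$. Hence $\PP_0(L\ge z\mid j\text{ high})\le\PP_0(L\ge z-\eta\mid j\text{ low})$. Summing over $j$ gives
\begin{equation}\label{eq:switch}
\E_0[N_+/p_+;\ L\ge z]\le\E_0[N_-/p_-;\ L\ge z-\eta].
\end{equation}
Let $t'=te^{-\Lambda(\theta)}=(1+o(1))t$. The formula for $d\nu/d\mu$ shows that $\E_\theta N_+/p_+\ge t'e^{\theta/\sqrt\alpha}$ and $\E_\theta N_-/p_-\le t'$. By Hoeffding's inequality,
\[
N_+/p_+\ge t'\big(e^{\theta/\sqrt\alpha}-\alpha^{-3/4}\big),\qquad N_-/p_-\le t'\big(1+\alpha^{-3/4}\big),
\]
except with $\PP_\theta$-probability $2e^{-c\sqrt\alpha}$. Also $N_-/p_-\le Ct'$ always. Multiply~\eqref{eq:switch} by $\binom n\alpha/t'$ and bound the exceptional event by~\eqref{eq:transfer}. Uniformly for $z-\eta\ge z_0-2$, we get
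\[
\lambda(z-\eta)\ge e^{\theta/(2\sqrt\alpha)}\lambda(z)-\alpha^{-\omega(1)} .
\]
Iterate this $\lfloor\delta/(2\eta)\rfloor$ times. The total factor lies between $e^{\theta\delta/20}$ and $\alpha$, so
\[
\lambda(z-\delta/2)\ge e^{\theta\delta/20}\lambda(z)-o(1)\qquad(z\ge z_0-1).
\]
Since $\theta\to\infty$ and $\lambda(z_0-\delta/2)\ge1>\lambda(z_0+\delta/2)$, the choices $z=z_0-\delta/2$ and $z=z_0+\delta$ prove~\eqref{eq:steep}. In particular, with probability $1-o(1)$,
\begin{equation}\label{eq:upper}
\max_SM(S)\le\max_SL(S)<z_0+\delta .
\end{equation}

\medskip\noindent\emph{Step 3: parts of a coalition.}
Let $T\subseteq S$, and write $v=|T|$ and $w=\min\{v,\alpha-v\}$. Conditioning on $T$ means conditioning on the variables $\xi_{ij}$ with $i\in T$. Put
\[
f_j=\log\E_\mu\big[e^{\theta W_j-\Lambda(\theta)}\mid T\big],\qquad f_T=\sum_jf_j,\qquad H_v=\E_\theta f_T .
\]
Then $H_v/t$ is the relative entropy of the marginal of $\nu$ on $v$ voters with respect to the uniform law. We have $H_0=0$ and $H_\alpha=I$. By the chain rule, $(H_{v+1}-H_v)/t$ is the expected relative entropy of one coordinate given $v$ others. This is nondecreasing in $v$, by permutation invariance and the convexity of relative entropy. So $H_v$ is convex in $v$.

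Consider $v=\lfloor\alpha/2\rfloor$. For $s\ge0$ we have $|s\log s-(s-1)-(s-1)^2/2|\le|s-1|^3$. Together with~\eqref{eq:taylor}, this gives
\[
H_v=\frac{t\varepsilon^2}2\Big(\Var_\mu\E_\mu[\widehat W\mid T]+o(1)\Big),\qquad I=\frac{t\varepsilon^2}2\big(\sigma^2+o(1)\big).
\]
The variance in the first formula is the covariance of $\widehat W$ with a copy in which the voters outside $T$ are resampled. By the central limit theorem and uniform integrability, it converges to $\Var\E[F(G'+G'')\mid G']$. Here $F$ is the maximum of two coordinates, and $G',G''$ are independent copies of $(G_0,G_1)/\sqrt2$.

This limit is smaller than $\sigma^2/2$. Indeed, the conditional expectations of $F(G'+G'')-\E F(G'+G'')$ given $G'$ and given $G''$ are projections onto orthogonal subspaces, and they have equal norms. So the limit is at most $\sigma^2/2$. Equality would make $F(G'+G'')$ the sum of a function of $G'$ and a function of $G''$. By continuity and $F(0)=0$, we would have $F(a+b)=F(a)+F(b)$ for all $a,b\in\mathbb R^2$. This fails for $a=(1,0)$ and $b=(0,1)$.

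The concave function $vI/\alpha-H_v$ thus vanishes at $0$ and $\alpha$, and is at least $cI$ at $\lfloor\alpha/2\rfloor$. Hence there is an absolute $\gamma>0$ with
\begin{equation}\label{eq:convex}
H_v\le vI/\alpha-3\gamma w\kappa\qquad(0\le v\le\alpha).
\end{equation}

We also need concentration of $f_T$. Changing one voter changes $W_j$ by at most $1/\alpha$. If $v\le\alpha/2$, then $f_j$ depends on $w$ variables with differences at most $\theta/\alpha$. After centering, it has subgaussian norm at most $C\theta\sqrt w/\alpha$ under $\mu$. If $v>\alpha/2$, put $Z_j=\theta(W_j-\E_\mu[W_j\mid T])$. Then
\[
f_j-\theta W_j+\Lambda(\theta)=\log\E_\mu[e^{Z_j}\mid T]-Z_j .
\]
By bounded differences in the $w$ variables outside $T$, the first term on the right lies in $[0,\theta^2w/\alpha^2]$, and $Z_j$ has subgaussian norm at most $C\theta\sqrt w/\alpha$. So the same bound holds for $f_j-\theta W_j$ after centering.

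By (T1) these bounds carry over to $\nu$, and by~\eqref{eq:theta} we have $t\theta^2w/\alpha^2\le Cw\kappa$. Therefore, except with $\PP_\theta$-probability $e^{-cw\kappa}$,
\[
f_T\le H_v+\gamma w\kappa+\theta(U-U^*)_+ .
\]
Call $S$ \emph{spread} if every nonempty proper subset $T$ satisfies
\[
f_T\le vI/\alpha-2\gamma w\kappa+\log\alpha .
\]
At most $2\alpha^w$ subsets have a given $w$, and $\kappa\ge(C_0-1)\log\alpha$. For large $C_0$, \eqref{eq:convex} and a union bound give
\begin{equation}\label{eq:spread}
\PP_\theta(U\le U^*+\Delta,\ S\text{ is not spread})\le\alpha^{-20}.
\end{equation}

\medskip\noindent\emph{Step 4: the second moment.}
Call a coalition \emph{good} if it is spread and
\[
L\ge z_0-\delta,\qquad M\ge L-\alpha^{-1/4},\qquad U^*-5\Delta\le U\le U^*+\Delta .
\]
Let $X$ count the good coalitions under the impartial culture. By~\eqref{eq:count}, $\NN(U>U^*+\Delta)\le1/\alpha$. The lower bound on $U$ follows from $L\ge z_0-\delta$ and $D\ge D^*-\Delta$. So~\eqref{eq:transfer}, \eqref{eq:spread} and Lemmas~\ref{lem:dual} and~\ref{lem:gap} give $\E X\ge\lambda(z_0-\delta)-o(1)\to\infty$.

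Condition on the votes of a good coalition $S$, and let $T$ be a nonempty proper subset. By Markov's inequality applied to $e^{\theta U(S')}$, the expected number of coalitions $S'$ with $S'\cap S=T$ and $U(S')\ge U^*-5\Delta$ is at most
\[
\binom n{\alpha-v}\,\alpha^5e^{f_T+t\Lambda(\theta)-\theta U^*}=\binom n{\alpha-v}\,\alpha^5e^{f_T-I}.
\]
We have $\binom n{\alpha-v}\le\alpha^we^{I-vI/\alpha}$. For $v>\alpha/2$ this follows from $\binom nw\le n^w$ and $\kappa\le I/\alpha$. For $v\le\alpha/2$ it follows from $\binom n{\alpha-v}\le e^I(2\alpha/n)^v$ and $I/\alpha\le\kappa+1$. As $S$ is spread, the expected number of other good coalitions that meet $S$ is at most
\[
\sum_{w\ge1}2\alpha^{6+2w}e^{-2\gamma w\kappa}=o(1)
\]
for large $C_0$. Disjoint coalitions are independent, so $\Var X\le(1+o(1))\E X$. By Chebyshev's inequality, a good coalition exists with probability $1-o(1)$. In that case $\max_SM(S)\ge z_0-\delta-\alpha^{-1/4}$. Since $\delta$ is arbitrary, this and~\eqref{eq:upper} prove the theorem.\qed
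\end{proof}

\subsection{Complexity with Small Quota}

By Lemma~\ref{lem:pin} and~\eqref{eq:upper}, a chair who comes close to $d_0$ gives almost equal satisfaction to many voters. We now show that this is computationally hard.

Fix $\beta\in(0,1]$ and consider the following \emph{$\beta$-game}. A random election and a uniform layer $J\in[t]$ are drawn. The player sees $J$ and all other layers, and names a set $N$ of at most $\alpha/\beta$ voters. The player then sees layer $J$ and outputs an assignment $x$. The player wins if $x_J=0$ and, for some integer $d$, at least $\alpha/2$ voters of $N$ have $\Sat(V_i,x)\in[d,\,d+\beta m/12]$.

\begin{lemma}\label{lem:game}
Assume LWE. Every polynomial-size player wins the $\beta$-game with negligible probability.
\end{lemma}
\begin{proof}
Let $k=\lfloor\sqrt\alpha\rfloor$ and $q=m$. Modify the game by replacing each column $(b_{ij})_{i\in[n]}$ with $j\ne J$ by $B\zeta_j+e_j\bmod m$. Here $B\in\Z_m^{n\times k}$ is one uniform matrix, and the pairs $(\zeta_j,e_j)$ are independent and distributed as in the LWE assumption. The candidates other than $p$ are ranked uniformly in the remaining positions. Layer $J$ is unchanged.

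The game can be simulated, and a win recognized, in polynomial size. Replacing the columns one at a time, the LWE assumption shows that the winning probability changes by a negligible amount. It remains to bound this probability in the modified game.

Except with negligible probability, all entries of all $e_j$ have absolute value at most $\alpha$. Fix $J$, $B$, the $\zeta_j$, such errors $e_j$, and the set $N$. The numbers $b_{iJ}$ are still independent and uniform in $\Z_m$. A half-approval layer contributes $0$ or $-1$ modulo $m$. So every $x$ with $x_J=0$ satisfies
\[
\Sat(V_i,x)\equiv b_{iJ}+(B\zeta)_i+e'_i\pmod m,\qquad\text{where }\zeta=\sum_{j\ne J,\ x_j=0}\zeta_j
\]
and $|e'_i|\le t\alpha=o(m)$.

For fixed $\zeta\in\Z_m^k$ and fixed $d\bmod m$, a voter can count towards a win only if $b_{iJ}$ lies in a prescribed set of at most $\beta m/11$ residues. Let $a=\lceil\alpha/2\rceil$. A union bound over $\zeta$, over $d\bmod m$ and over the $a$-subsets of $N$ shows that a winning assignment exists with probability at most
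\[
m^{k+1}\binom{|N|}a\Big(\frac\beta{11}\Big)^a\le m^{k+1}\Big(\frac{2e}{11}\Big)^a\le m^{k+1}2^{-\alpha/2}.
\]
This is negligible, because $k\log m=o(\alpha)$.\qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume LWE, \eqref{eq:standing}, $n\ge\alpha^{C_0}$ and $t\ll\alpha^2\log\alpha$. Let $d_0$ be as in Theorem~\ref{thm:sharp}, and let $d=d(\alpha)$ be any integer in $[d_0-m/50,\ d_0-m/100]$. Under the impartial culture, {\sc MECSR} with threshold $d$ has a solution with probability $1-o(1)$, and every efficient chair finds a solution with probability $o(1)$.
\end{theorem}
\begin{proof}
Existence follows from Theorem~\ref{thm:sharp}. Suppose that, for a constant $\epsilon_0>0$ and infinitely many $\alpha$, an efficient chair outputs $x$ with $\val(x)\ge d_0-m/50$ with probability at least $\epsilon_0$. We construct a player for the $1$-game, keeping the notation of the proof of Theorem~\ref{thm:sharp}.

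Draw $J\in[t]$ independently of the election and of the chair. Call a run of the chair \emph{useful for $S$} if its output $x$ satisfies the following conditions:
\begin{itemize}
\item the top set of $x$ is $S$, and $L(S)\ge z_0-1$;
\item at least $\alpha/2$ voters of $S$ have satisfactions in an interval of length $m/12$;
\item $x_J=0$.
\end{itemize}

We first bound the probability that a run is useful for some $S$. Suppose $\val(x)\ge d_0-m/50$, and let $S$ be the top set. By~\eqref{eq:scale}, $z=\min_{i\in S}s_i(x)$ is at least $z_0-1/50-o(1)$. By~\eqref{eq:upper}, with probability $1-o(1)$ every coalition has $L\le z_0+1/2000$. Since $4(1/50+1/2000)<1/12$, Lemma~\ref{lem:pin} and~\eqref{eq:scale} then give the first two conditions.

For the third condition, Hoeffding's inequality shows that, except with negligible probability,
\begin{equation}\label{eq:ones}
s_i(1,\dots,1)\le\sqrt t\,\log\alpha=o(t/\sqrt\alpha)\qquad\text{for all }i\in[n].
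\end{equation}
As $z_0\ge ct/\sqrt\alpha$, the assignment $x$ must then use Borda in at least one layer. This layer equals $J$ with probability $1/t$. Hence a run is useful with probability at least $\epsilon_0/(2t)$.

The player acts as follows. It fills the hidden layer $J$ with its own uniform votes, runs the chair, and names the top set of the output as $N$. After seeing the true layer $J$, it runs the chair again with fresh coins and returns the output. The player wins whenever both runs are useful for the same coalition.

Let $\mathcal H$ consist of $J$ and of the rankings and variables $\xi_{ij}$ in all other layers. Given $\mathcal H$, the two runs are independent and identically distributed. Let $p_S$ be the conditional probability that a run is useful for $S$, and let $\mathcal S=\{S:p_S>0\}$. Changing one layer changes $L(S)$ by at most $1$, because $|\varphi_j(y)|\le1/2$ on $\Y$. So every $S\in\mathcal S$ has $L(S)\ge z_0-2$ in the true election, whatever layer $J$ contains. By~\eqref{eq:transfer}, $\E|\mathcal S|\le\alpha^5$. By Cauchy--Schwarz, the player wins with probability at least
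\[
\E\sum_{S\in\mathcal S}p_S^2\ \ge\ \frac{\big(\E\sum_Sp_S\big)^2}{\E|\mathcal S|}\ \ge\ \frac{\epsilon_0^2}{4t^2\alpha^5}.
\]
This contradicts Lemma~\ref{lem:game}.\qed
\end{proof}

\subsection{Complexity with Large Quota}

Next we consider quotas such as majority or unanimity. Here the optimization problem is hard for every polynomial number of layers $t\gg n^2$, and the chair's chance of success is negligible.

\begin{theorem}\label{thm:large}
Assume LWE and~\eqref{eq:standing}, and let $\alpha\ge\beta n$ for a constant $\beta\in(0,1]$. Under the impartial culture, every efficient chair outputs an assignment with $\val(x)\ge\opt-\beta m/50$ only with negligible probability.
\end{theorem}
\begin{proof}
Take $\theta=0$ and write $M^*=\max_SM(S)$. There are at most $2^{\alpha/\beta}$ coalitions. For a sufficiently large constant $K=K(\beta)$, Lemma~\ref{lem:gap} and a union bound show that all of them have $L(S)\le M^*+\alpha^{-1/4}$, except with negligible probability.

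For a fixed coalition, $\sqrt\alpha\,U$ is a sum of $t$ independent subgaussian variables of mean at least $c$. So $U\ge ct/\sqrt\alpha$, except with probability $e^{-ct}$. By~\eqref{eq:ball}, it follows that $M^*\ge ct/\sqrt\alpha$, except with negligible probability. We assume these events and~\eqref{eq:ones}.

Suppose $\val(x)\ge\opt-\beta m/50$, and let $S$ be the top set. Then $z=\min_{i\in S}s_i(x)\ge M^*-\beta/50-o(1)$, so $L(S)-z\le\beta/50+o(1)$. By Lemma~\ref{lem:pin}, at least $\alpha/2$ voters have satisfactions in an interval of length $\beta m/12$. By~\eqref{eq:ones}, $x$ uses Borda in some layer.

Consider the player for the $\beta$-game who names all $n$ voters and then runs the chair. Up to a negligible term, it wins with at least $1/t$ times the chair's probability of success. Lemma~\ref{lem:game} completes the proof.\qed
\end{proof}

Hardness of optimization does not by itself protect an election whose threshold is announced in advance. The last theorem shows this, and explains why Theorem~\ref{thm:main} needs the concentration in Theorem~\ref{thm:sharp}.

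\begin{theorem}\label{thm:easy}
Assume~\eqref{eq:standing} and $\alpha=n$. There is a randomized polynomial-time chair with the following property under the impartial culture. For every threshold $d=d(\alpha)$, the probability that a solution exists and the chair does not find one is $o(1)$.
\end{theorem}
\begin{proof}
The chair solves the linear program that maximizes the least satisfaction over $x\in[0,1]^t$. A basic optimal solution has at most $n$ fractional coordinates. Rounding them by (P3) gives an assignment with $\val(x)\ge\opt-Cm\sqrt n$, with probability $1-o(1)$. The chair can then miss a solution only if $\opt\in[d,\,d+Cm\sqrt n]$.

There is only one coalition. By Lemmas~\ref{lem:pin}, \ref{lem:dual}(a) and~\ref{lem:gap} with $\theta=0$, the difference $\opt/m-(t/2+U-\E D)$ is bounded in probability. By the Berry--Esseen theorem, $U$ is asymptotically normal with standard deviation $\Theta(\sqrt{t/n})\gg\sqrt n$. Hence $\opt/m$ lies in any prescribed interval of length $C\sqrt n$ with probability $o(1)$.\qed
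\end{proof}

\section{Conclusion}

We have studied control by selecting rules on uniformly random elections, with Borda and half-approval in the sum-model and polynomially many candidates. For a small quota and slightly more than $\alpha^2$ layers, the optimum is concentrated within a vanishing fraction of one vote. Under LWE, this yields a threshold fixed in advance at which control is almost always possible and almost never efficiently achievable. For linear quotas and $t\gg n^2$, optimal control is hard under the same assumption, although for unanimity every fixed threshold is easy.

Several questions remain. The gap in Theorem~\ref{thm:main} is a constant fraction of one vote, and the reduction exploits only the difficulty of equalizing satisfactions. We expect that finding the right coalition is also hard, which would give a much larger gap. It would also be interesting to widen the range of $t$, and to decide whether a fixed threshold can be hard for the majority quota. Finally, the number of candidates serves as the LWE modulus, so our reduction does not cover a constant number of candidates or the dichotomous satisfactions studied in~\cite{WZX}. The max-model and the min-model on random elections are open as well.

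\end{document}
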